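# Testing for Bayes error improvement in integrative linear discriminant analysis: the minimax exponent when variables outnumber subjects

Claude

*Autonomous unpublished manuscript*

## Summary

An additional data type lowers the Bayes error of linear discriminant analysis exactly when it increases the Mahalanobis distance. We determine how small an increase can be detected when the variables already in use outnumber the subjects and no sparsity is assumed. Consider $n$ subjects from two normal classes of comparable size, with $p$ existing and $q$ added variables, where $p/n\to\gamma\in(1,\infty)$ and $q=O(n)$. Suppose that the Mahalanobis distance is of order one and that the common covariance matrix is unknown, with eigenvalues in a known interval $[1/\kappa,1]$. We prove that the minimax detection boundary is $(q^{1/2}/n)^{\omega+o(1)}$. The exponent $\omega\in(0,1)$ is a harmonic measure, equal to a ratio of two elliptic integrals that depend only on $\gamma$ and $\kappa$. In the same model, the minimax rate for estimating the Bayes error of $p$ variables is $n^{-\omega/2+o(1)}$. A polynomial rate is therefore attainable for every finite $\gamma>1$, but the root-$n$ rate is not. Every exponent below the optimal one is attained in polynomial time.

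*Some key words:* Additional information; Bayes error; Harmonic measure; Integrative analysis; Mahalanobis distance; Minimax testing.

## 1. Introduction

Studies that collect several types of data on each subject must decide whether a further type is worth measuring. In two-class linear discriminant analysis, its value is described by the increase in the Mahalanobis distance between the classes. Li & Li (2018) proved that, under weak sparsity, a regularized classifier using all types eventually outperforms one using a single type, provided that this increase stays away from zero. That proviso, their Condition 4, involves unknown parameters. We ask how well it can be checked from data.

With fewer variables than subjects, the classical tool is the test for additional information of Rao (1948). If $q$ variables are added and the total dimension is at most a fixed fraction, less than one, of the sample size $n$, it detects increases of larger order than $q^{1/2}/n$. The test is undefined once the existing variables outnumber the subjects.

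Most work beyond that point, much of it for regression, relies on extra structure. Cai & Guo (2017), Fan et al. (2019) and Guo et al. (2021) use sparse coefficients, Bradic et al. (2022) study sparsity of the precision matrix, and Li & Li (2022) use a factor model. Without sparsity, root-$n$ inference is possible if the covariance matrix is known (Dicker, 2014; Chen et al., 2024). If it is unknown, Verzelen & Gassiat (2018) showed that a dense signal-to-noise ratio cannot be estimated consistently in sufficiently high dimension. The closest work to ours is that of Kong & Valiant (2018). They combined polynomial approximation of the inverse covariance matrix with unbiased moment estimators, and showed that the explained variance can be estimated to any fixed accuracy with fewer subjects than variables. Their results do not identify the rate of convergence when the dimension is proportional to $n$.

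In this article we find the exponent of that rate, for both testing and estimation. We assume normal classes of comparable size, a Mahalanobis distance of order one, and covariance eigenvalues in a known interval $[1/\kappa,1]$. If there are $p$ existing variables with $p/n\to\gamma>1$, and $q=O(n)$, the detection boundary is Rao's rate raised to an explicit power $\omega<1$, up to factors $n^{o(1)}$. The same exponent governs estimation of the Mahalanobis distance, the Bayes error, and a covariate-adjusted mean difference. For several types of equal dimension, it follows that detecting a gain from integration is polynomially easier than measuring it. We know of no earlier matching exponents for these problems.

The upper bound uses statistics of the kind studied by Robins et al. (2008) and Kong & Valiant (2018). The new ingredient is a variance bound with the correct exponential growth at degrees of order $\log n$. The lower bound adapts a prior that Kiefer & Schwartz (1965) devised to prove admissibility. In our version the posterior is exactly normal, which reduces the problem to making a rational function small on the support of the Marchenko–Pastur law. Both bounds lead to the same problem of analytic continuation. The pairing of polynomial approximation with moment matching goes back to Lepski et al. (1999), and Polyanskiy et al. (2017) used complex analysis to obtain minimax exponents in a discrete problem.

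## 2. Methodology

### 2·1. Gain in Bayes error

We observe $n_k$ independent vectors from $N(\mu_k,\Sigma)$ $(k=0,1)$, and write $n=n_0+n_1$ and $\delta=\mu_0-\mu_1$. The $d=p+q$ variables consist of an existing type of dimension $p$ and an added type of dimension $q$, indicated by subscripts 1 and 2. Let

$$
\Delta_p=\delta_1^{\rm T}\Sigma_{11}^{-1}\delta_1,\qquad \Delta_d=\delta^{\rm T}\Sigma^{-1}\delta .
$$

With equal class priors, the corresponding Bayes errors are $R_p^*=\Phi(-\Delta_p^{1/2}/2)$ and $R_d^*=\Phi(-\Delta_d^{1/2}/2)$, where $\Phi$ is the standard normal distribution function. Block inversion gives

$$
\Delta_d-\Delta_p=\tau^{\rm T}(\Sigma^{-1})_{22}\,\tau,\qquad \tau=\delta_2-\Sigma_{21}\Sigma_{11}^{-1}\delta_1 .
$$

The vector $\tau$ is the class difference in the added variables after adjustment for the existing ones. Throughout, $\|\cdot\|$ is the Euclidean or operator norm. If the eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$, then

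$$
\|\tau\|^2\leqslant\Delta_d-\Delta_p\leqslant\kappa\|\tau\|^2. \tag{1}
$$

### 2·2. The exponent

Put $B=I-\Sigma_{11}$, whose eigenvalues lie in $[0,1-1/\kappa]$. We replace $\Sigma_{11}^{-1}=(I-B)^{-1}$ by a polynomial $Q(B)$, which can be estimated without bias. The approximation error depends on $Q$ on this interval. The standard error will be controlled by $Q$ on a complex circle of radius just above $\gamma^{1/2}$. The following quantity describes the best compromise.

For $0<\ell<1<a$, let $u$ be the continuous function on the disc $|x|\leqslant a$ that equals 0 on the slit $[0,\ell]$, equals 1 on the circle $|x|=a$, and is harmonic in between. Define $\omega(a,\ell)=u(1)$. This is the probability that planar Brownian motion started at 1 reaches the circle before the slit.

**Proposition 1.** *The function $\omega(a,\ell)$ takes values in $(0,1)$, is continuous, and is strictly decreasing in $a$. It is given by*

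$$
\omega(a,\ell)=\int_\ell^1\frac{dx}{\{x(x-\ell)(a^2-\ell x)\}^{1/2}}\bigg/\int_\ell^a\frac{dx}{\{x(x-\ell)(a^2-\ell x)\}^{1/2}} . \tag{2}
$$

Our exponent is

$$
\omega_\gamma=\omega(\gamma^{1/2},\,1-1/\kappa).
$$

For $(\gamma,\kappa)=(2,2)$, $(10,2)$, $(2,10)$ and $(10,10)$, it is approximately 0·78, 0·55, 0·44 and 0·26.

Part (a) of the next lemma supplies the polynomial for our test. Part (b) supplies the least favourable priors.

**Lemma 1.** *Fix $0<\ell<1<a$ and $\epsilon>0$. There are constants $c,C>0$ such that the following hold for all sufficiently small $s>0$.*

(a) *There is a real polynomial $Q$ of degree at most $C\log(1/s)$ with*

$$
\max_{0\leqslant y\leqslant\ell}\Big|Q(y)-\frac1{1-y}\Big|+s\max_{|x|=a}|Q(x)|\leqslant s^{\omega(a,\ell)-\epsilon}.
$$

(b) *There is a real signed measure $\nu$ of total variation at most one, supported on at most $C\log(1/s)$ points of $(0,\ell)$, with*

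$$
\Big|\int y^j\,d\nu(y)\Big|\leqslant sa^j\quad(j=0,1,\ldots),\qquad \int\frac{d\nu(y)}{1-y}\geqslant c\,s^{\omega(a,\ell)} .
$$

### 2·3. Test for additional information

Let $n_*=n_0n_1/n$. An orthogonal transformation of the subjects turns the data into independent rows

$$
x_1\sim N(n_*^{1/2}\delta,\Sigma),\qquad x_2,\ldots,x_{n-1}\sim N(0,\Sigma),\qquad x_n\sim N(n^{1/2}\bar\mu,\Sigma), \tag{3}
$$

where $\bar\mu=(n_0\mu_0+n_1\mu_1)/n$. Write $x_{i1}$ and $x_{i2}$ for the two blocks of $x_i$, and put

$$
\rho_n=q^{1/2}/n .
$$

Fix $\epsilon\in(0,\omega_\gamma)$ and let $\ell=1-1/\kappa$. Choose $a>\gamma^{1/2}$ with $\omega(a,\ell)>\omega_\gamma-\epsilon/4$, and then $\eta>0$ with $\gamma<(1-3\eta)a^2$. Let $Q(x)=\sum_{j=0}^DQ_jx^j$ be the polynomial of Lemma 1(a), with $s=\rho_n^{1/2}$ and with $\epsilon/4$ in place of $\epsilon$.

We form three independent sets of estimators.

(i) The vectors $\hat\delta^{(1)}=n_*^{-1/2}(x_1+x_2)$ and $\hat\delta^{(2)}=n_*^{-1/2}(x_1-x_2)$ are independent $N(\delta,2\Sigma/n_*)$.

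(ii) The matrices $\hat C^{(1)}$ and $\hat C^{(2)}$ are the averages of $x_{i2}x_{i1}^{\rm T}$ over two disjoint sets of $\lfloor\eta n\rfloor$ rows among $x_3,\ldots,x_{n-1}$.

(iii) The remaining rows among $x_3,\ldots,x_{n-1}$ are divided into $J=\lceil2D/\eta\rceil$ groups of equal size $m$, with fewer than $J$ rows discarded. The matrix $\hat B_g$ is the average of $I-x_{i1}x_{i1}^{\rm T}$ over group $g$.

For a list $g=(g_1,\ldots,g_D)$ of distinct groups, define

$$
\hat Q(g)=\sum_{j=0}^DQ_j\hat B_{g_1}\cdots\hat B_{g_j},\qquad \hat\tau^{(h)}(g)=\hat\delta^{(h)}_2-\hat C^{(h)}\hat Q(g)\hat\delta_1^{(h)}\quad(h=1,2).
$$

Our statistic is

$$
T=\operatorname*{ave}_{g,g'}\ \hat\tau^{(1)}(g)^{\rm T}\hat\tau^{(2)}(g'), \tag{4}
$$

averaged over all pairs of lists whose $2D$ entries are distinct. We reject the hypothesis $\Delta_d=\Delta_p$ if $T>\rho_n^{\omega_\gamma-\epsilon}/(2\kappa)$.

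## 3. Computation

The average in (4) need not be enumerated. After expansion, $T$ is a linear combination of $O(D^2)$ averages of the form

$$
\operatorname{ave}\ v_1^{\rm T}\hat B_{g_1}\cdots\hat B_{g_i}A\hat B_{g_{i+1}}\cdots\hat B_{g_{i+j}}v_2,
$$

taken over distinct groups, where $v_1$, $v_2$ and $A$ do not depend on the groups. Each can be evaluated by the subset recursion used in colour-coding (Alon et al., 1995).

*Algorithm* 1. Evaluation of one average.

1. Set $f(\emptyset)=v_2$.
2. For sets $S$ of groups of sizes $1,\ldots,j$, set $f(S)=\sum_{g\in S}\hat B_gf(S\setminus\{g\})$.
3. Replace $f(S)$ by $Af(S)$ for all sets of size $j$.
4. Continue the recursion of Step 2 for sizes $j+1,\ldots,i+j$.
5. Return $\{(J-i-j)!/J!\}\sum_{|S|=i+j}v_1^{\rm T}f(S)$.

There are at most $2^J$ sets and $J=O(\log n)$, so the number of arithmetic operations is polynomial in $n$. The degree of this polynomial depends on $\gamma$, $\kappa$ and $\epsilon$, and may be large.

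## 4. Theory

We use the following conditions, in which $\gamma>1$, $\kappa>1$ and $c_0>1$ are fixed.

*Condition* 1. The ratio $n_0/n$ converges to a limit in $(0,1)$.

*Condition* 2. The dimensions satisfy $p/n\to\gamma$ and $1\leqslant q=O(n)$.

*Condition* 3. The eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$, and $c_0^{-1}\leqslant\Delta_d\leqslant c_0$.

Any known interval of positive eigenvalues can be put in the form of Condition 3 by rescaling. No sparsity is imposed on $\delta$, $\Sigma$, $\Sigma^{-1}$ or $\Sigma^{-1}\delta$.

Let $\Theta$ be the set of all $(\mu_0,\mu_1,\Sigma)$ satisfying Condition 3. For a possibly randomized test $\psi$, define its total error at separation $\rho$ by

$$
\mathcal E_n(\psi,\rho)=\sup_{\Theta:\ \Delta_d=\Delta_p}E(\psi)+\sup_{\Theta:\ \Delta_d-\Delta_p\geqslant\rho}E(1-\psi).
$$

**Theorem 1.** *Assume Conditions 1 and 2, and fix $\epsilon\in(0,\omega_\gamma)$. The test $\psi_n$ of § 2·3 satisfies*

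$$
\mathcal E_n(\psi_n,\rho_n^{\omega_\gamma-\epsilon})\to0 .
$$

Thus polynomially small gains are detectable, although $\Sigma_{11}$ has a singular sample counterpart. Our main result is that the exponent cannot be improved, whatever the computational cost.

**Theorem 2.** *Assume Conditions 1 and 2. For every $\epsilon>0$,*

$$
\inf_\psi\mathcal E_n(\psi,\rho_n^{\omega_\gamma+\epsilon})\to1,
$$

*where the infimum is over all tests.*

Theorems 1 and 2 identify the detection boundary as $(q^{1/2}/n)^{\omega_\gamma+o(1)}$. The two types enter in different ways: the dimension of the added type sets the base, and that of the existing type sets the exponent.

The loss relative to Rao's rate comes entirely from not knowing $\Sigma_{11}$. If it were known, we could replace $\hat Q(g)$ by $\Sigma_{11}^{-1}$, and (A2) below shows that gains of larger order than $\rho_n$ would be detectable. The loss does not require a complicated covariance structure. In the proof of Theorem 2, $\Sigma$ differs from a multiple of the identity by a matrix of rank $o(n)$, and of rank $O(\log n)$ when $q$ is bounded.

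By (2), $\omega_\gamma\to1$ as $\gamma\downarrow1$, so the exponent joins the classical one continuously. In the other direction, $\omega_\gamma\to0$ as $\gamma\to\infty$ or $\kappa\to\infty$. Appending independent noise variables cannot make testing easier. Theorem 2 therefore excludes every polynomial rate if $p/n\to\infty$, or if the lower bound on the eigenvalues is removed.

## 5. Estimation and multiple data types

The same exponent determines how accurately the Bayes error can be estimated.

**Theorem 3.** *Assume Condition 1 and $d/n\to\gamma\in(1,\infty)$. Let $\theta$ be $\Delta_d$, or $R_d^*$, or the scalar $\tau$ when $q=1$. For every $\epsilon\in(0,\omega_\gamma)$, there is an estimator computable in polynomial time with*

$$
\sup_\Theta\,\mathrm{pr}\{|\hat\theta-\theta|\geqslant n^{-(\omega_\gamma-\epsilon)/2}\}\to0,
$$

*whereas*

$$
\liminf_{n\to\infty}\,\inf_{\hat\theta}\,\sup_\Theta\,\mathrm{pr}\{|\hat\theta-\theta|\geqslant n^{-(\omega_\gamma+\epsilon)/2}\}\geqslant1/2 .
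$$

When $q=1$, $\tau$ is the treatment effect in an analysis of covariance with $p$ normal covariates. Theorem 3 shows that this single coefficient has no uniformly root-$n$ consistent estimator over $\Theta$, however close $\gamma$ and $\kappa$ are to one.

We finally return to the setting of Li & Li (2018), with $M$ types of $p$ variables each. Let $\Delta_{j,p}$ be the Mahalanobis distance of type $j$ alone. The quantity in their Condition 4 is

$$
G=\Delta_d-\max_{1\leqslant j\leqslant M}\Delta_{j,p}.
$$

**Corollary 1.** *Assume Condition 1, let $M\geqslant2$ be fixed, and let $d=Mp$ with $p/n\to\gamma\in(1,\infty)$. The following hold over $\Theta$.*

(a) *In the sense of Theorems 1 and 2, the detection boundary for testing $G=0$ is $n^{-\omega_\gamma/2+o(1)}$.*

(b) *In the sense of Theorem 3, the minimax rate for estimating $G$ is $n^{-\omega_{M\gamma}/2+o(1)}$.*

Since $\omega_{M\gamma}<\omega_\gamma$, the detection boundary is polynomially smaller than the minimax estimation error.

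These results determine exponents and leave the factors $n^{o(1)}$ open. They concern the Bayes error of normal classes. Whether a trained classifier realizes the gain is a separate question, which Li & Li (2018) answer under weak sparsity.

## Appendix

Below, $c$ and $C$ denote positive constants that may depend on the fixed parameters but not on $n$ or $s$. We use three standard facts.

(F1) Let $Z$ be an $n\times P$ standard normal matrix with $P/n\to\gamma>1$. The extreme eigenvalues of $ZZ^{\rm T}/n$ converge in probability to $(\gamma^{1/2}\pm1)^2$. For $z>0$, $\operatorname{tr}(Z^{\rm T}Z+nzI)^{-1}$ converges in probability to the unique positive root $g$ of $gz+g/(1+g)=\gamma$ (Bai & Silverstein, 2010).

(F2) A matrix with $N$ independent $N(0,V)$ columns has expected operator norm at most $(\operatorname{tr}V)^{1/2}+(N\|V\|)^{1/2}$ (Gordon, 1985).

(F3) An $L$-Lipschitz function of a normal vector with covariance $V$ has variance at most $L^2\|V\|$. This is the Gaussian Poincaré inequality.

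### A·1. Proof of Proposition 1

The maximum principle gives $0<\omega<1$ and strict monotonicity in $a$.

The reflection $u(a^2/\bar x)=2-u(x)$ extends $u$ to a bounded harmonic function on the complement of $[0,\ell]\cup[a^2/\ell,\infty)$, with values 0 and 2 on the two slits. On this domain, $\{x(x-\ell)(a^2-\ell x)\}^{-1/2}$ has a single-valued branch. It is purely imaginary on both slits and is $O(|x|^{-3/2})$ at infinity. The real part of its integral from $\ell$ is therefore single-valued, bounded and harmonic, zero on the first slit and constant on the second. By the maximum principle it is proportional to $u$. The normalization $u(a)=1$ gives (2), and continuity follows. ∎

### A·2. Proof of Lemma 1

The slit disc is doubly connected, so there is a conformal map $\varphi$ of it onto an annulus $\{1<|w|<e^L\}$ with $|\varphi|=e^{Lu}$. We rotate so that $\varphi(1)>0$. The level sets of $u$ are analytic Jordan curves surrounding the slit.

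(a) Choose $a'>a$ with $\omega'=\omega(a',\ell)>\omega(a,\ell)-\epsilon/3$, and let $u$, $\varphi$ and $L$ refer to radius $a'$. Fix $0<\iota<\min(\omega',\epsilon/3)$ and put $k=\lceil L^{-1}\log(1/s)\rceil$, so that $e^{kL}\asymp1/s$.

Cauchy's formula gives $\varphi^k=h_0+h_1$, where $h_0$ is analytic in $|x|<a'$ and, outside the curve $u=\iota/2$,

$$
h_1(x)=\frac1{2\pi i}\oint_{u=\iota/2}\frac{\varphi(\xi)^k}{x-\xi}\,d\xi .
$$

Hence $|h_1|\leqslant Cs^{-\iota}$ where $u\geqslant\iota$. It follows that $|h_0|\leqslant Cs^{-\iota}$ on the curve $u=\iota$, and so also inside it. Moreover, $|h_0|\leqslant C/s$ in the whole disc, and $|h_0(1)|\geqslant cs^{-\omega'}$ for small $s$.

The function

$$
f(x)=\frac{1-h_0(x)/h_0(1)}{1-x}
$$

is analytic in $|x|<a'$. It differs from $1/(1-x)$ by at most $Cs^{\omega'-\iota}$ on $[0,\ell]$, and is bounded by $Cs^{\omega'-1}$ on $|x|=(a+a')/2$. By Cauchy's estimates, a Taylor polynomial of degree $O\{\log(1/s)\}$ approximates $f$ within $s$ on $|x|\leqslant a$. Taking real parts of its coefficients increases neither maximum in (a). The left-hand side of (a) is then at most $Cs^{\omega'-\iota}$, which suffices for small $s$.

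(b) Now let $u$, $\varphi$ and $L$ refer to radius $a$, and let $k$ be the smallest integer with $ae^{-kL}\leqslant s$. Since $|\varphi^{-k}|\leqslant1$, this function has boundary values almost everywhere on both sides of the slit. Shrinking a contour onto the slit gives a complex function $w$ with $|w|\leqslant1/\pi$ such that

$$
\frac1{2\pi i}\oint f(x)\varphi(x)^{-k}dx=\int_0^\ell f(y)w(y)\,dy
$$

for every $f$ analytic near $[0,\ell]$.

Expanding the contour towards $|x|=a$ instead, and collecting the residue at 1 in the second case, gives

$$
\Big|\int_0^\ell y^jw(y)\,dy\Big|\leqslant a^{j+1}e^{-kL}\leqslant sa^j,\qquad \int_0^\ell\frac{w(y)}{1-y}\,dy=e^{-kL\omega(a,\ell)}+O(s).
$$

Both statements remain true for the real part of $w$.

Replace the positive and negative parts of $\operatorname{Re}w(y)\,dy$ by their Gaussian quadrature rules with $N$ nodes, where $N$ is the smallest integer with $\ell^{2N}\leqslant s$. A zero part is simply omitted. The nodes lie in $(0,\ell)$, the weights are positive, and all moments of order below $2N$ are preserved. Call the resulting signed measure $\nu$. Its total variation is at most one, so its higher moments are at most $\ell^{2N}\leqslant s$ in absolute value. The integral of $1/(1-y)$ changes by at most $2s/(1-\ell)$. Since $\omega(a,\ell)<1$, part (b) follows. ∎

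### A·3. A variance bound

**Lemma A1.** *Let $\xi_i$ be independent $N(0,I_p)$ vectors and $Z_i=\xi_i\xi_i^{\rm T}-I$. Let $\mathcal I$ be a finite nonempty set of ordered $r$-tuples of distinct indices. For fixed complex vectors $v_1,v_2$ and complex matrices $A_1,\ldots,A_{r-1}$, put*

$$
U=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}v_1^{\rm T}Z_{i_1}A_1Z_{i_2}\cdots A_{r-1}Z_{i_r}v_2 .
$$

*Then*

$$
E|U|^2\leqslant\frac{2r}{|\mathcal I|}\|v_1\|^2\|v_2\|^2\prod_{l=1}^{r-1}\|A_l\|^2(\operatorname{rank}A_l+2r).
$$

*Proof.* Two summands are orthogonal unless their tuples are rearrangements of each other. The entries of $Z=Z_i$ satisfy

$$
E(Z_{jk}Z_{j'k'})=1(j=j',k=k')+1(j=k',k=j').
$$

Represent a summand by a chain of $r$ vertices, each with a left and a right slot. The link $A_l$ joins the right slot of vertex $l$ to the left slot of vertex $l+1$. Represent the conjugate summand by a second chain. A *gluing* matches the vertices of the two chains and, for each matched pair, matches their slots in one of the two possible ways. Then $|\mathcal I|\,E|U|^2$ is at most the sum, over all $2^rr!$ gluings, of the absolute values of the resulting contractions.

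Each gluing decomposes into two open paths, ending at the four outer slots, and some cycles. A path contributes a bilinear form and a cycle contributes a trace. Every cycle contains a link of the first chain; charge it to the link $A_l$ of that chain with the largest index. Its trace is bounded by $\operatorname{rank}A_l$ times the product of the norms of its links. The contraction is thus at most $\|v_1\|^2\|v_2\|^2\prod_l\|A_l\|^2$ times the product of the ranks of the charged links.

Generate a gluing by choosing, for $l=1,\ldots,r$ in turn, the partner of the left slot of vertex $l$ in the first chain. This also determines the partner of its right slot, and there are at most $2r$ choices at each step. In a cycle charged to $A_l$, every matched pair of slots is fixed after step $l$, except the pair containing the left slot of vertex $l+1$. Hence at most one choice at step $l+1$ creates such a cycle. Summing successively over the choices bounds the total of the rank products by $2r\prod_l(\operatorname{rank}A_l+2r)$. ∎

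### A·4. Proof of Theorem 1

All stochastic orders in this proof are uniform over $\Theta$. Put

$$
s=\rho_n^{1/2},\qquad H=\max_{|x|=a}|Q(x)|,\qquad b_n=D^{3/2}s^{\omega_\gamma-\epsilon/2}.
$$

Then $D^{3/2}Hs\leqslant b_n$, and $H\geqslant|Q(0)|\geqslant1/2$ for large $n$. Since $n^{-1/2}\leqslant s=O(n^{-1/4})$ and $D=O(\log n)$, we have $b_n=o(s^{\omega_\gamma-\epsilon})$.

*Step 1: decomposition.* Let $W_i=\Sigma_{11}-x_{i1}x_{i1}^{\rm T}$, so that $\hat B_g-B$ is the average of $W_i$ over group $g$. With $\mathcal G(x)=(xI-B)^{-1}$, define

$$
Q^{[r]}(i_1,\ldots,i_r)=\frac1{2\pi i}\oint_{|x|=a}Q(x)\,\mathcal G(x)W_{i_1}\mathcal G(x)\cdots W_{i_r}\mathcal G(x)\,dx .
$$

Expanding $\mathcal G(x)$ in powers of $1/x$ shows that this is the sum of $Q_{j_0+\cdots+j_r+r}B^{j_0}W_{i_1}B^{j_1}\cdots W_{i_r}B^{j_r}$ over $j_0,\ldots,j_r\geqslant0$, where $Q_j=0$ for $j>D$. Set

$$
V_0^{(h)}=\hat\delta_2^{(h)}-\hat C^{(h)}Q(B)\hat\delta_1^{(h)},\qquad V_r^{(h)}=-\hat C^{(h)}Q^{[r]}\hat\delta_1^{(h)}\quad(r\geqslant1).
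$$

Let $\mathcal I_r$ be the set of ordered $r$-tuples of rows from distinct groups. Expanding every $\hat B_g$ about $B$ in (4) gives

$$
T=\sum_{r,r'=0}^DT_{r,r'},\qquad T_{r,r'}=\operatorname*{ave}_{i\in\mathcal I_{r+r'}}V_r^{(1)}(i_1,\ldots,i_r)^{\rm T}V_{r'}^{(2)}(i_{r+1},\ldots,i_{r+r'}).
$$

For large $n$ and $r\leqslant2D$,

$$
|\mathcal I_r|\geqslant\{(J-2D)m\}^r\geqslant\{(1-3\eta)n\}^r,\qquad p+2r\leqslant(1-3\eta)a^2n. \tag{A1}
$$

*Step 2: the leading term.* The vectors $V_0^{(1)}$ and $V_0^{(2)}$ are independent, with mean $\tau_Q=\delta_2-\Sigma_{21}Q(B)\delta_1$. Since $\|\delta\|^2\leqslant c_0$, Lemma 1(a) gives $\|\tau_Q-\tau\|=O(b_n)$ and $\|Q(B)\|\leqslant C$. Also $E\|\hat\delta^{(h)}\|^2\leqslant C$, because $d=O(n)$.

For a unit vector $v\in\mathbb R^q$, conditioning on $\hat\delta^{(h)}$ gives

$$
\operatorname{var}(v^{\rm T}V_0^{(h)})\leqslant\frac{2E\|Q(B)\hat\delta_1^{(h)}\|^2}{\lfloor\eta n\rfloor}+\frac C{n_*}\leqslant\frac Cn .
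$$

Consequently $\|V_0^{(h)}\|\leqslant\|\tau_Q\|+O_{\rm p}\{(q/n)^{1/2}\}$ and

$$
T_{0,0}=\|\tau_Q\|^2+O_{\rm p}(n^{-1/2}\|\tau_Q\|+\rho_n). \tag{A2}
$$

*Step 3: the other terms.* Let $E'$ denote expectation conditional on the $\hat\delta^{(h)}$ and $\hat C^{(h)}$. Their norms are $O_{\rm p}(1)$, by Step 2 and (F2).

We may write $W_i=-\Sigma_{11}^{1/2}Z_i\Sigma_{11}^{1/2}$, with $Z_i$ as in Lemma A1. On $|x|=a$,

$$
\|\mathcal G(x)\|\leqslant\frac1{a-1},\qquad \|\Sigma_{11}^{1/2}\mathcal G(x)\Sigma_{11}^{1/2}\|\leqslant\max_{0\leqslant y\leqslant\ell}\frac{1-y}{a-y}\leqslant\frac1a .
$$

Lemma A1, Minkowski's inequality along the contour, and (A1) give, for fixed $v_1,v_2$ and $1\leqslant r\leqslant D$,

$$
E\Big|\operatorname*{ave}_{\mathcal I_r}v_1^{\rm T}Q^{[r]}v_2\Big|^2\leqslant CH^2\,\frac{2r\{(p+2r)/a^2\}^{r-1}}{|\mathcal I_r|}\|v_1\|^2\|v_2\|^2\leqslant\frac{CDH^2}n\|v_1\|^2\|v_2\|^2. \tag{A3}
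$$

This applies conditionally to $T_{r,0}$ and $T_{0,r}$. By the triangle inequality in conditional $L^2$, their sum over $r\geqslant1$ is

$$
O_{\rm p}\{D^{3/2}Hn^{-1/2}(\|V_0^{(1)}\|+\|V_0^{(2)}\|)\}=O_{\rm p}(b_n\|\tau_Q\|+b_n^2).
$$

If $r,r'\geqslant1$, then $T_{r,r'}$ is a double contour integral of a chain with $r+r'$ vertices. One link is

$$
\Sigma_{11}^{1/2}\mathcal G(x)\hat C^{(1){\rm T}}\hat C^{(2)}\mathcal G(x')\Sigma_{11}^{1/2},
$$

which has rank at most $q$. The other $r+r'-2$ links have norm at most $1/a$. The same argument yields

$$
E'(T_{r,r'}^2)\leqslant\frac{CD(q+4D)H^4}{n^2}\prod_{h=1}^2\|\hat C^{(h)}\|^2\|\hat\delta_1^{(h)}\|^2 .
$$

The sum of these $D^2$ terms is therefore $O_{\rm p}(D^3H^2\rho_n)=O_{\rm p}(b_n^2)$.

Combining the three steps,

$$
T=\|\tau\|^2+O_{\rm p}(b_n\|\tau\|+b_n^2).
$$

Under the null hypothesis, $T=o_{\rm p}(\rho_n^{\omega_\gamma-\epsilon})$. Under the alternative, (1) gives $\|\tau\|^2\geqslant\rho_n^{\omega_\gamma-\epsilon}/\kappa$, so $T/\|\tau\|^2\to1$ in probability. ∎

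### A·5. Proof of Theorem 2

A constant test has total error one, so only the lower bound needs proof. We work with (3) and take $\bar\mu=0$.

One variable of type 1 is reserved. It has unit variance and unit mean difference, and is independent of all others. Put

$$
P=p-1,\qquad q'=\min\{q,\lfloor n/(\log n)^2\rfloor\},
$$

and let $q-q'$ variables of type 2 be independent standard normal noise. These variables and the reserved one have the same law under both hypotheses. Subscripts 1 and 2 now refer to the remaining $P$ and $q'$ variables.

*Step 1: a rational function.* Choose $a\in(1,\gamma^{1/2})$ and $\ell\in(0,1-1/\kappa)$ with $\omega'=\omega(a,\ell)\leqslant\omega_\gamma+\epsilon/2$, and put $\kappa'=1/(1-\ell)<\kappa$. Apply Lemma 1(b) with $s=(q'^{1/2}/n)^{1/2}$. Let $\nu$ have masses $\nu_1,\ldots,\nu_k$ at $y_1,\ldots,y_k$, where $k=O(\log n)$. Define

$$
z_l=\frac{(1-y_l)(\gamma-y_l)}{y_l},\qquad \alpha_l=\frac{\nu_l}{(1-y_l)(\gamma-y_l)\log n},\qquad t=\sum_l\alpha_l .
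$$

Then $z_l\geqslant z_*=(1-\ell)(\gamma-\ell)/\ell$ and $\sum_l|\alpha_l|=o(1)$. The moment bounds give $\int(\gamma-y)^{-1}d\nu=O(s)$, so

$$
t=\frac1{(\gamma-1)\log n}\int\Big(\frac1{1-y}-\frac1{\gamma-y}\Big)d\nu(y)\geqslant\frac{cs^{\omega'}}{\log n}. \tag{A4}
$$

Since $s^2\geqslant c\rho_n/\log n$, we have $t^2\geqslant\rho_n^{\omega_\gamma+\epsilon}$ for large $n$.

Consider

$$
F(\lambda)=t-\sum_l\frac{\alpha_l\lambda}{\lambda+z_l}=\frac1{\log n}\int\frac{d\nu(y)}{y^2-(1+\gamma-\lambda)y+\gamma}.
$$

For $\lambda\in[(\gamma^{1/2}-1)^2,(\gamma^{1/2}+1)^2]$, both roots of the last denominator have modulus $\gamma^{1/2}$. Fix $a_1\in(a,\gamma^{1/2})$. There is a compact interval $\Lambda\subset(0,\infty)$, containing this interval in its interior, on which both roots have modulus above $a_1$. The Taylor coefficients in $y$ of the integrand are then $O(a_1^{-j})$, uniformly on $\Lambda$. Hence

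$$
\max_{\lambda\in\Lambda}|F(\lambda)|\leqslant Cs/\log n. \tag{A5}
$$

*Step 2: the prior for type 1.* This prior is the same under both hypotheses. Let $v$ be uniform on $\{\pm q'^{-1/2}\}^{q'}$. Let $\Gamma=(\Gamma_1,\ldots,\Gamma_k,\tilde\Gamma_1,\ldots,\tilde\Gamma_k)$ consist of $P\times q'$ blocks, so that it has $N=2kq'=o(n)$ columns. With $c_l=|\alpha_l|^{1/2}$, put

$$
\beta=\sum_lc_l\Gamma_lv,\qquad \Sigma_{11}=(I+\Gamma\Gamma^{\rm T})^{-1},\qquad \delta_1=\Sigma_{11}\beta .
$$

We can write $\beta=\Gamma w$ with $\|w\|^2=\sum_l|\alpha_l|$. Therefore

$$
\|\delta_1\|^2\leqslant\delta_1^{\rm T}\Sigma_{11}^{-1}\delta_1=\|w\|^2-w^{\rm T}(I+\Gamma^{\rm T}\Gamma)^{-1}w\leqslant\|w\|^2=o(1). \tag{A6}
$$

Let $X$ be the $n\times P$ data matrix and $e_1$ the first coordinate vector of $\mathbb R^n$. Given $v$, assign to $(\Gamma,X)$ the joint density proportional to

$$
\exp\Big[-\frac n2\sum_lz_l(\|\Gamma_l\|_{\rm F}^2+\|\tilde\Gamma_l\|_{\rm F}^2)-\frac12\operatorname{tr}\{X(I+\Gamma\Gamma^{\rm T})X^{\rm T}\}+n_*^{1/2}e_1^{\rm T}X\beta\Big], \tag{A7}
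$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Integrating out $X$ leaves a Gaussian function of $\Gamma$ multiplied by

$$
\det(I+\Gamma\Gamma^{\rm T})^{-n/2}\exp(n_*\delta_1^{\rm T}\Sigma_{11}^{-1}\delta_1/2),
$$

which is bounded in $\Gamma$ by (A6). Thus (A7) is integrable, and its $\Gamma$-marginal is a proper prior. Given $(\Gamma,v)$, the rows of $X$ have exactly the law required by (3).

Given $(X,v)$, the columns of $\Gamma$ are independent and normal. Those of $\Gamma_l$ and $\tilde\Gamma_l$ have covariance $(X^{\rm T}X+nz_lI)^{-1}$, and

$$
E(\Gamma_l\mid X,v)=n_*^{1/2}c_l(X^{\rm T}X+nz_lI)^{-1}X^{\rm T}e_1v^{\rm T},\qquad E(\tilde\Gamma_l\mid X,v)=0 . \tag{A8}
$$

Integrating out $\Gamma$ shows that the law of $X$ depends on $v$ only through $\|v\|=1$. Hence $X$ and $v$ are independent.

*Step 3: two spectral bounds.* Write $X=Z\Sigma_{11}^{1/2}+n_*^{1/2}e_1\delta_1^{\rm T}$, where $Z$ is standard normal and independent of $(\Gamma,v)$. Let $\Pi$ project onto the orthogonal complement of the columns of $\Gamma$. Since $\delta_1$ lies in their span, $X\Pi=Z\Pi$. It follows that

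$$
XX^{\rm T}\succeq Z\Pi Z^{\rm T},\qquad \|X\|\leqslant\|Z\|+n^{1/2}\|\delta_1\| .
$$

By (F1), (A6) and $N=o(n)$, the matrix $K=XX^{\rm T}/n$ satisfies

$$
\mathrm{pr}(\text{all eigenvalues of }K\text{ lie in }\Lambda)\to1 . \tag{A9}
$$

Next put $V_*=(X^{\rm T}X+nz_*I)^{-1}$. Since $X-Z$ has rank at most $N$, the traces of $V_*$ and $(Z^{\rm T}Z+nz_*I)^{-1}$ differ by at most $2N/(nz_*)$. For $z=z_*$, the root in (F1) is $\ell/(1-\ell)=\kappa'-1$. Thus $\operatorname{tr}V_*\to\kappa'-1$ in probability.

Given $(X,v)$, the centred columns of $\Gamma$ are independent with covariances at most $V_*$. Add independent normal noise to make all these covariances equal to $V_*$. Jensen's inequality and (F2) then bound the conditional expected norm of the centred matrix by

$$
(\operatorname{tr}V_*)^{1/2}+\{N/(nz_*)\}^{1/2}.
$$

By (F3), the conditional variance of this norm is at most $1/(nz_*)$. By (A8), the squared Frobenius norm of the conditional mean is at most $\sum_lc_l^2/(4z_*)=o(1)$. Therefore

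$$
\|\Gamma\|^2\leqslant\kappa'-1+o_{\rm p}(1). \tag{A10}
$$

*Step 4: the two priors for type 2.* Generate its data matrix as

$$
X_2=X\Psi+n_*^{1/2}e_1\tau^{\rm T}+\Xi,
$$

where $\Xi$ is an independent standard normal matrix. This is the normal model with

$$
\delta_2=\Psi^{\rm T}\delta_1+\tau,\qquad \Sigma_{21}=\Psi^{\rm T}\Sigma_{11},\qquad \Sigma_{22}=I+\Psi^{\rm T}\Sigma_{11}\Psi ,
$$

and $\Delta_d-\Delta_p=\|\tau\|^2$. With $b_l=-\operatorname{sgn}(\alpha_l)c_l$, take

$$
\text{null:}\quad\Psi=\sum_lb_l\tilde\Gamma_l,\quad\tau=0;\qquad\qquad\text{alternative:}\quad\Psi=\sum_lb_l\Gamma_l,\quad\tau=tv .
$$

The gain is exactly 0 under the first prior and exactly $t^2$ under the second.

Under either prior, $\|\Psi\|\leqslant\|\Gamma\|\,\|w\|=o_{\rm p}(1)$. By (A10), the eigenvalues of the full covariance matrix lie between $1/\kappa'-o_{\rm p}(1)$ and $1+o_{\rm p}(1)$. Including the reserved variable, $\Delta_d=1+o(1)$ by (A6).

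Multiply all data by $(\kappa'/\kappa)^{1/4}$. This changes neither Mahalanobis distances nor total variation distances. It moves the limiting eigenvalue bounds to $(\kappa\kappa')^{-1/2}>1/\kappa$ and $(\kappa'/\kappa)^{1/2}<1$. Both rescaled priors therefore give probability $1-o(1)$ to $\Theta$.

*Step 5: the two mixtures are close.* We compare the unscaled data. The law of $X$ is the same under both priors. By (A8), given $(X,v)$, the columns of $X_2$ are independent and normal under both, with the same covariance

$$
V=I+\sum_lb_l^2K(K+z_lI)^{-1}\succeq I .
$$

The conditional mean of $X_2$ is zero under the null prior. Since $b_lc_l=-\alpha_l$, under the alternative it is

$$
n_*^{1/2}\Big\{tI-\sum_l\alpha_lK(K+z_lI)^{-1}\Big\}e_1v^{\rm T}=n_*^{1/2}F(K)e_1v^{\rm T}.
$$

Put $\zeta=n_*e_1^{\rm T}F(K)V^{-1}F(K)e_1$. On the event in (A9), the bound (A5) gives $\zeta\leqslant Cq'^{1/2}/(\log n)^2$.

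Recall that $v$ is uniform given $X$, and let $\tilde v$ be an independent copy. The chi-squared divergence between the two conditional laws of $X_2$ given $X$ is

$$
E_{v,\tilde v}\exp(\zeta v^{\rm T}\tilde v)-1=\{\cosh(\zeta/q')\}^{q'}-1\leqslant\exp\{\zeta^2/(2q')\}-1 .
$$

This is uniformly $o(1)$ on that event. The total variation distance between the two laws of the entire dataset therefore tends to zero. Together with Step 4 and $t^2\geqslant\rho_n^{\omega_\gamma+\epsilon}$, this shows that every test has total error at least $1-o(1)$. ∎

### A·6. Proof of Theorem 3

*Upper bounds.* Choose $Q$ as in § 2·3, with $s=n^{-1/2}$. For $q=1$, let $\hat\tau$ be the average of $\hat\tau^{(1)}(g)$ over lists $g$. Steps 1 and 2 of § A·4 and (A3) give $\hat\tau-\tau=O_{\rm p}(b_n)$.

For $\Delta_d$, treat all $d$ variables as type 1 and put

$$
\hat\Delta=\operatorname*{ave}_g\ \hat\delta^{(1){\rm T}}\hat Q(g)\hat\delta^{(2)} .
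$$

Its leading term $\hat\delta^{(1){\rm T}}Q(B)\hat\delta^{(2)}$ has mean $\Delta_d+O(b_n)$ and variance $O(1/n+d/n^2)$. The other terms sum to $O_{\rm p}(b_n)$ by (A3). Since $b_n=o\{n^{-(\omega_\gamma-\epsilon)/2}\}$, the upper bounds follow. They do not use the lower bound on $\Delta_d$ in Condition 3.

*Lower bounds.* Use § A·5 with $q=1$, $p=d-1$ and $v$ fixed at 1. The conditional chi-squared divergence is now $e^\zeta-1$, which is still $o(1)$ on the event in (A9). The two values of $\tau$ differ by a constant multiple of $t$. By (A4), $t$ is of larger order than both $n^{-(\omega_\gamma+\epsilon)/2}$ and $n^{-1/2}$. This proves the claim for $\tau$.

For $\Delta_d$, add a constant $\tau_0>0$ with $1+\tau_0^2<c_0$ to $\tau$ under both priors. The divergence is unchanged, and both priors still concentrate on $\Theta$ after rescaling. Under prior $h\in\{0,1\}$,

$$
\Delta_d=1+f(\Gamma)+(\tau_0+ht)^2,\qquad f(\Gamma)=\|w\|^2-w^{\rm T}(I+\Gamma^{\rm T}\Gamma)^{-1}w .
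$$

Because $\|\Gamma(I+\Gamma^{\rm T}\Gamma)^{-1}\|\leqslant1/2$, differentiation shows that $f$ is $\|w\|^2$-Lipschitz in Frobenius norm. By (F3),

$$
f(\Gamma)-\bar f(X)=O_{\rm p}(n^{-1/2})=o_{\rm p}(t),
$$

where $\bar f(X)=E\{f(\Gamma)\mid X\}$ is the same function under both priors.

Given any estimator $\hat\Delta$, guess $h$ according to whether $\hat\Delta-1-\bar f(X)$ is nearer to $\tau_0^2$ or to $(\tau_0+t)^2$. Outside an event of probability $o(1)$, the guess is correct whenever $|\hat\Delta-\Delta_d|<\tau_0t/2$. Its two error probabilities sum to at least $1-o(1)$, which proves the claim for $\Delta_d$.

Finally, $\Delta\mapsto\Phi(-\Delta^{1/2}/2)$ is bi-Lipschitz on $[c_0^{-1},c_0]$. After truncating estimators to the parameter range, both bounds transfer to $R_d^*$, with constants absorbed by changing $\epsilon$. ∎

### A·7. Proof of Corollary 1

(a) Apply the test of § 2·3 with each type in turn as type 1, and reject if all $M$ tests reject. Here $q=(M-1)p$, so $\rho_n\asymp n^{-1/2}$. Since $G=\min_j(\Delta_d-\Delta_{j,p})$, Theorem 1 gives the upper bound.

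Under the priors of § A·5, $\Delta_{1,p}\geqslant1$. All other types together have Mahalanobis distance at most $\|\Psi^{\rm T}\delta_1+\tau\|^2=o_{\rm p}(1)$. Thus $G=\Delta_d-\Delta_{1,p}$ with probability tending to one, and the lower bound carries over.

(b) The upper bounds in § A·6 estimate $\Delta_d$ with exponent $\omega_{M\gamma}$ and each $\Delta_{j,p}$ with the strictly larger exponent $\omega_\gamma$. Taking differences gives the upper bound for $G$.

Conversely, any estimator $\hat G$ gives the estimator $\hat G+\max_j\hat\Delta_{j,p}$ of $\Delta_d$. For small $\epsilon$, the error in the second term is $o_{\rm p}\{n^{-(\omega_{M\gamma}+\epsilon)/2}\}$, uniformly over $\Theta$. The lower bound of Theorem 3, applied with $\epsilon/2$, then gives the claim for $G$. The claim for larger $\epsilon$ follows immediately. ∎

## References

Alon, N., Yuster, R. & Zwick, U. (1995). Color-coding. *J. Assoc. Comp. Mach.* **42**, 844–56.

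Bai, Z. & Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. New York: Springer, 2nd ed.

Bradic, J., Fan, J. & Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* **50**, 615–39.

Cai, T. T. & Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.* **45**, 615–46.

Chen, X., Liu, L. & Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. *arXiv*: 2408.06103.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* **101**, 269–84.

Fan, J., Weng, H. & Zhou, Y. (2019). Optimal estimation of functionals of high-dimensional mean and covariance matrix. *arXiv*: 1908.07460.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50**, 265–89.

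Guo, Z., Renaux, C., Bühlmann, P. & Cai, T. T. (2021). Group inference in high dimensions with applications to hierarchical testing. *Electron. J. Statist.* **15**, 6633–76.

Kiefer, J. & Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Statist.* **36**, 747–70.

Kong, W. & Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Info. Proces. Syst.* **31**.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Prob. Theory Rel. Fields* **113**, 221–53.

Li, Q. & Li, L. (2018). Integrative linear discriminant analysis with guaranteed error rate improvement. *Biometrika* **105**, 917–30.

Li, Q. & Li, L. (2022). Integrative factor regression and its inference for multimodal data analysis. *J. Am. Statist. Assoc.* **117**, 2207–21.

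Polyanskiy, Y., Suresh, A. T. & Wu, Y. (2017). Sample complexity of population recovery. *Proc. Mach. Learn. Res.* **65**, 1589–618.

Rao, C. R. (1948). Tests of significance in multivariate analysis. *Biometrika* **35**, 58–79.

Robins, J., Li, L., Tchetgen, E. & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. Beachwood, Ohio: Institute of Mathematical Statistics, pp. 335–421.

Verzelen, N. & Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–710.
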